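# Semidefinite approximations of subquadratic order and a sharp exactness condition for robust optimization with ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust linear programs in which each row depends bilinearly on two ellipsoidal perturbations, of dimensions $s\ge t$. Second-order cone constraints with one uncertainty ellipsoid are a special case. Nishimura showed that a semidefinite program (SDP) of order $s+t+1$ per row is exact for spherical uncertainty. For arbitrary ellipsoids, Hildebrand's theorem gives an exact SDP of order $st$.

We first determine the error of Nishimura's SDP. In each row it is at most $(\sigma_1^2-\sigma_2^2)/(2\sigma_1)$, where $\sigma_1\ge\sigma_2$ are the leading singular values of the matrix coupling the two perturbations. For every coupling matrix, some choice of the ellipsoid centers attains this bound. Hence a row is evaluated exactly for all centers if and only if $\sigma_1=\sigma_2$.

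We then prove that, for arbitrary ellipsoids and $0<\varepsilon\le 1/2$, there exists a safe SDP approximation of order $\exp(O(\log^2(1/\varepsilon)))\,t\sqrt s$ per row. Its error is at most $\varepsilon\sigma_1$ and vanishes when $\sigma_1=\sigma_2$. For fixed $\varepsilon$, this improves Hildebrand's order by a factor of order $\sqrt s$, and it is $O(s)$ when $s\ge t^2$. The construction is probabilistic and its constants are large.

## 1 Introduction

The data of an optimization model are often known only up to estimation errors. Robust optimization deals with this by requiring the constraints to hold for all data in a prescribed set. We consider the uncertain linear program (LP) studied by Nishimura [14] and by Nishimura, Hayashi and Fukushima [15]. Its robust counterpart (RC) is

$$
\begin{array}{ll}
\underset{x\in\Omega}{\text{minimize}} & f_0(x)\\
\text{subject to} & f_i(x)\le 0\quad(i=1,\dots,K),
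\end{array}
\qquad
f_i(x):=\max_{(\hat A,\hat b)\in\mathcal U_i,\ \hat\gamma\in\mathcal V_i}\hat\gamma^\top(\hat Ax+\hat b).
\tag{1.1}
$$

Here $\Omega\subseteq\mathbb R^n$ is closed and convex, and $\mathcal U_i,\mathcal V_i$ are affine images of Euclidean balls. In this introduction we fix one row and denote the dimensions of its two balls by $s\ge t$. The model includes the robust second-order cone program (SOCP) in which both sides of a constraint depend on one ellipsoidal perturbation.

In [14], each maximum is replaced by its Lagrangian bound, which is described by a matrix inequality of order $s+t+1$. Using a duality theorem of Beck and Eldar [3], it is shown there that the resulting SDP is equivalent to (1.1) for spherical uncertainty sets [14, Theorem 3.4]. Weakening this hypothesis is left as an open problem. Ai and Zhang [1] and Cheng and Martins [8] gave tests for a duality gap in quadratic programs with two constraints. These tests apply to a solved instance.

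Safe approximations of robust conic constraints have been developed in, for example, [4, 5, 6]. An exact SDP for arbitrary ellipsoids follows from Hildebrand's description of the Lorentz-positive cone [11]. For $t\ge2$ it has order $st$ and $st(s-1)(t-1)/4$ auxiliary variables. Burer and Anstreicher [7] recently applied it to bilinear optimization over ellipsoids, and also treated that problem by a separation oracle. The weaker Kronecker product constraint of Anstreicher [2] has order $(s+1)(t+1)$.

In this paper we strengthen [14, Theorem 3.4] in two ways.

1. We find the worst-case error of the Lagrangian bound for every shape of the ellipsoids. This replaces sphericity by a condition that is necessary and sufficient for exact evaluation of the rows at all centers (Theorem 4.1).
2. For arbitrary ellipsoids, we show that there is a safe SDP of order $\exp(O(\log^2(1/\varepsilon)))\,t\sqrt s$ per row. Its error is at most $\varepsilon$ times the excess of the worst-case value over the nominal value, and it is exact under the condition in item 1 (Theorem 4.2).

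For fixed $\varepsilon$ and $s=t$, the order is $O(s^{3/2})$ in place of $s^2$. To our knowledge, no SDP of order $o(st)$ was known to reach arbitrary fixed accuracy as both dimensions grow.

The second result uses several ideas from elsewhere. The passage from a positive semidefinite factorization to an SDP is due to Gouveia, Parrilo and Thomas [10] and Fiorini et al. [9]. Reshaping a vector into a matrix is the known way to lift a ball in $\mathbb R^s$ with order $O(\sqrt s)$; see Li and Shu [13]. Lemma 3.2 is a concentration argument in the style of Dvoretzky and Kashin, and it is related to the mixed-state fingerprints of Lalonde, Mande and de Wolf [12]. Recursion (3.4) is modeled on the inverse chain of Peng and Spielman [16].

Section 2 bounds the duality gap of a bilinear problem over two balls. Section 3 constructs the small SDP for that problem. Sections 4 and 5 apply these results to robust LPs and SOCPs.

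We write $\mathcal S^k$ for the symmetric $k\times k$ matrices and $\mathcal S^k_+$ for the positive semidefinite ones. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For matrices with $d$ columns we also use
$$\langle Z,Z'\rangle:=\operatorname{tr}(Z^\top Z')/d,\qquad |Z|^2:=\langle Z,Z\rangle .$$
The two largest singular values of $D$ are $\sigma_1(D)\ge\sigma_2(D)$, with $\sigma_2(D):=0$ if $D$ has only one row or column. The order of an SDP constraint is the sum of the orders of its blocks. The letters $c,c_0$ denote positive absolute constants.

## 2 The duality gap in bilinear maximization over two balls

For $\omega=(p,q,D)\in\mathbb R^s\times\mathbb R^t\times\mathbb R^{t\times s}$, put
$$\ell_\omega(u,v):=p^\top u+q^\top v+v^\top Du,\qquad h(\omega):=\max_{\|u\|\le1,\ \|v\|\le1}\ell_\omega(u,v).$$
Since $\ell_\omega$ is affine in each argument, the maximum is attained on
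$$\mathbb S:=\{(u,v)\mid \|u\|=\|v\|=1\}.$$
The Lagrangian bound $g(\omega)$ is the least $a$ for which some $\alpha,\beta\ge0$ satisfy
$$Q(u,v):=a-\ell_\omega(u,v)-\alpha(1-\|u\|^2)-\beta(1-\|v\|^2)\ge0\quad\text{on }\mathbb R^s\times\mathbb R^t. \tag{2.1}$$
This is the matrix inequality of order $s+t+1$ used in [14]. We abbreviate $\sigma_j=\sigma_j(D)$.

The first lemma restates semidefinite duality; compare [7, Lemmas 4 and 6].

**Lemma 2.1.** *The minimum defining $g(\omega)$ is attained, and*
$$g(\omega)=\max_{\|\bar u\|\le1,\ \|\bar v\|\le1}\Big\{\ell_\omega(\bar u,\bar v)+\sigma_1\sqrt{(1-\|\bar u\|^2)(1-\|\bar v\|^2)}\Big\}. \tag{2.2}$$

*Proof.* The dual SDP is the usual semidefinite relaxation. After taking a Schur complement, it maximizes $\ell_\omega(\bar u,\bar v)+\operatorname{tr}(D^\top W)$ subject to
$$\begin{bmatrix}U&W^\top\\ W&V\end{bmatrix}\succeq0,\qquad \operatorname{tr}U\le1-\|\bar u\|^2,\qquad \operatorname{tr}V\le1-\|\bar v\|^2 .$$
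Both SDPs are strictly feasible, so their values agree and are attained. Decomposing the block matrix into rank-one terms and applying the Cauchy–Schwarz inequality gives $\operatorname{tr}(D^\top W)\le\sigma_1\sqrt{\operatorname{tr}U\operatorname{tr}V}$. For any prescribed traces, a rank-one matrix built from leading singular vectors gives equality. $\square$

We will use the elementary bounds
$$\max\{\|p\|,\|q\|,\sigma_1\}\le h(\omega)\le g(\omega),\qquad g(\pm\omega)\le\|p\|+\|q\|+\sigma_1\le3h(\omega). \tag{2.3}$$
For the first inequality, take $v=0$, take $u=0$, or average over $\pm(u,v)$. The bounds involving $g$ follow from (2.2).

Define
$$\Delta(D):=\frac{\sigma_1^2-\sigma_2^2}{2\sigma_1}\quad(D\ne0),\qquad\Delta(0):=0 .$$

**Theorem 2.2.**

(a) *We always have $g(\omega)-h(\omega)\le\Delta(D)$. If $\omega\neq0$, we also have $g(\omega)-h(\omega)\le 3\sigma_1^2/(2h(\omega))$.*

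(b) *Let $e,e'$ be unit vectors with $De=\sigma_1e'$ and $D^\top e'=\sigma_1e$, and let $w:=\sqrt{\sigma_1^2-\sigma_2^2}$. For $\omega=(we,-we',D)$ we have $h(\omega)=\sigma_1$ and $g(\omega)=\sigma_1+\Delta(D)$.*

*Proof.* Appending zero coordinates to the data changes neither $h$ nor, by (2.2), $g$. So we may assume $s,t\ge2$. After orthogonal changes of coordinates, $D$ is diagonal with entries $\sigma_1,\sigma_2,\dots$, and $e,e'$ are the first coordinate vectors.

(a) Let $(\bar u,\bar v)$ attain (2.2), and put $\rho:=\sqrt{1-\|\bar u\|^2}$ and $\tau:=\sqrt{1-\|\bar v\|^2}$. If $\sigma_1\rho\tau=0$, then $g=\ell_\omega(\bar u,\bar v)\le h$ and we are done.

Otherwise take $Q$ as in (2.1) with $a=g$. Over the two points $(\bar u,\bar v)\pm(\rho e_1,\tau e_1)$, the averages of $\|u\|^2$, $\|v\|^2$ and $\ell_\omega$ are $1$, $1$ and $g$. Hence $Q$ vanishes at both points. A nonnegative quadratic is convex, so $Q$ also vanishes at their midpoint. Its gradient vanishes at each of its zeros. It follows that
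$$Q(\bar u+x,\bar v+y)=\alpha\|x\|^2+\beta\|y\|^2-y^\top Dx,\qquad 2\alpha\rho=\sigma_1\tau,\qquad 2\beta\tau=\sigma_1\rho. \tag{2.4}$$

In particular $4\alpha\beta=\sigma_1^2$. Exchanging $u$ and $v$ if necessary, assume $\beta\ge\alpha$. Evaluating (2.4) at $(x,y)=-(\bar u,\bar v)$ gives $g\le2\alpha+2\beta+\sigma_1$. Thus
$$\sigma_1\le2\beta,\qquad h\le g\le6\beta. \tag{2.5}$$

Consider the circle $\{x\in\operatorname{span}(e_1,e_2)\mid\|\bar u+x\|=1\}$. It meets the first axis at $\xi_-e_1$ and $\xi_+e_1$, where $\xi_-<0<\xi_+$ solve $\xi^2+2\bar u_1\xi=\rho^2$. Choose an arc between these points on which $\bar u_2x_2\ge0$. On this arc, $|x_2|\le|\bar u_2+x_2|\le1$.

Set $y(x):=Dx/(2\beta)$. For $\xi=\xi_\pm$ we have $y(\xi e_1)=(\tau/\rho)\xi e_1$, and so
$$\|\bar v+y(\xi e_1)\|^2-1=2\xi\,\frac\tau\rho\Big(\bar v_1-\frac\tau\rho\bar u_1\Big).$$
These two values have opposite signs or are both zero. Therefore some $x$ on the arc satisfies $(\bar u+x,\bar v+y(x))\in\mathbb S$. Since $Q=g-\ell_\omega$ on $\mathbb S$,
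$$g-h\le Q(\bar u+x,\bar v+y(x))=\frac{\sigma_1^2\|x\|^2-\|Dx\|^2}{4\beta}=\frac{(\sigma_1^2-\sigma_2^2)x_2^2}{4\beta}\le\frac{\sigma_1^2-\sigma_2^2}{4\beta}.$$
Both claims now follow from (2.5).

(b) For a unit vector $v$,
$$\|p+D^\top v\|^2\le(w+\sigma_1v_1)^2+\sigma_2^2(1-v_1^2)=(\sigma_1+wv_1)^2 .$$
Hence $\max_u\ell_\omega(u,v)=\|p+D^\top v\|-wv_1\le\sigma_1$, and (2.3) gives $h=\sigma_1$. Taking $\bar u=\frac{w}{2\sigma_1}e_1$ and $\bar v=-\frac{w}{2\sigma_1}e_1$ in (2.2) gives $g\ge\sigma_1+\Delta(D)$; the case $D=0$ is trivial. Part (a) gives equality. $\square$

Thus $g\le\frac32h$, and the constant $\frac32$ is attained. The next section reduces it to $1+\varepsilon$ with a different SDP.

## 3 An SDP of subquadratic order for the bilinear problem

Throughout this section $s\ge t\ge1$. Put
$$L:=1-q^\top v,\qquad z:=p+D^\top v,$$
so that $1-\ell_\omega=L-z^\top u$. On $\mathbb S$ we have
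$$2L\,(1-\ell_\omega)=\|z-Lu\|^2+(L^2-\|z\|^2).$$
If $h(\omega)\le1$, the last term is a nonnegative quadratic in $v$ alone. The obstacle to obtaining an SDP from this identity is the division by $L$, which depends on both $\omega$ and $v$. We will replace $L^{-1/2}$ and $L^{1/2}$ by matrix functions that factor through a dimension of order $\sqrt t$. Every resulting error will itself be certified by a small semidefinite factorization.

### 3.1 Widths and certificates

Fix a set $\mathcal W$ of data $\omega$. The functions below are defined on $\mathcal W\times\mathbb S$ and need not be continuous.

A matrix function $Z$ has *width at most $k$* if $Z=U(\omega)V(u,v)$, where $U$ has at most $k$ columns. We denote by $\Sigma(k)$ the set of scalar functions $\operatorname{tr}(Y(\omega)B(u,v))$, where $Y$ and $B$ are positive semidefinite of a fixed order at most $k$. Direct sums and Kronecker products give the following rules.

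- Width is subadditive under sums and stacking. It is submultiplicative under Kronecker products, including multiplication by a scalar function.
- Width does not increase under left multiplication by a function of $\omega$, or right multiplication by a function of $(u,v)$.
- If $Z$ has width at most $k$, then $|Z|^2\in\Sigma(k)$.
- We have $\Sigma(k)+\Sigma(l)\subseteq\Sigma(k+l)$ and $\Sigma(k)\Sigma(l)\subseteq\Sigma(kl)$. Nonnegative functions of $\omega$ alone lie in $\Sigma(1)$.
- If one of $y\in\mathbb R^k$ and $P\in\mathcal S^k_+$ depends only on $\omega$, and the other only on $(u,v)$, then $y^\top Py\in\Sigma(k)$.

Let $\mathcal O(l,\lambda)$ be the class of operators on $d\times d$ matrices of the form
$$\mathcal YZ=\sum_{a=1}^lU_a(\omega)\,Z\,V_a(u,v),\qquad\sum_aU_aU_a^\top\preceq\lambda I,\qquad\sum_aV_aV_a^\top\preceq\lambda I .$$
The sum of members of $\mathcal O(l,\lambda)$ and $\mathcal O(l',\lambda')$ lies in $\mathcal O(l+l',\lambda+\lambda')$, and their composition lies in $\mathcal O(ll',\lambda\lambda')$. Multiplication by a real constant multiplies $\lambda$ by the absolute value of that constant.

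**Lemma 3.1.** *If $\mathcal Y\in\mathcal O(l,\lambda)$ and $Z$ has width at most $k$, then $\mathcal YZ$ has width at most $lk$, and $\lambda^2|Z|^2-|\mathcal YZ|^2\in\Sigma((l+1)k)$.*

*Proof.* Let $U:=[U_1\ \cdots\ U_l]$, and let $W$ be the vertical stack of the matrices $ZV_a$. Then $W$ has width at most $lk$, $\mathcal YZ=UW$, and $U^\top U\preceq\lambda I$. Moreover,
$$\lambda^2|Z|^2-|UW|^2=\lambda\Big|Z\Big(\lambda I-\sum_aV_aV_a^\top\Big)^{1/2}\Big|^2+\big|(\lambda I-U^\top U)^{1/2}W\big|^2.\qquad\square$$

### 3.2 An approximate reciprocal

The next lemma represents an inner product in dimension $d^2$ by a nearly scalar $d\times d$ matrix.

**Lemma 3.2.** *Let $0<\delta<1$, and let $d\ge2$ and $M\ge c_0\delta^{-3}$ be integers, where $c_0$ is sufficiently large. Let $\mathcal M$ be the space of vertical stacks of $M$ symmetric $d\times d$ matrices. There exist a linear map $C:\mathbb R^{d^2}\to\mathcal M$ and a map $\Theta:\mathbb R^{d^2}\to\mathcal M$ such that, for all $\varphi,\psi$,*
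$$
\begin{gathered}
\Theta(\psi)^\top\Theta(\psi)\preceq\|\psi\|^2I,\qquad|C(\psi)-\Theta(\psi)|\le\delta\|\psi\|,\\
|C(\varphi)^\top\Theta(\psi)-(\varphi^\top\psi)I|\le\delta\|\varphi\|\|\psi\|.
\end{gathered}\tag{3.1}
$$

*Proof.* We use volumetric bounds for nets and the following standard Gaussian estimates (see [18]).

- If a centered Gaussian vector $X$ has a covariance of trace $1$ and spectral norm at most $\lambda$, then $\Pr(|\,\|X\|^2-1|>r)\le2e^{-cr^2/\lambda}$ for $0<r<1$.
- A standard Gaussian vector lies farther than $r$ from a given set of Gaussian measure at least $1/2$ with probability at most $e^{-r^2/2}$.
- An $n_0\times n_1$ standard Gaussian matrix with $n_1\le n_0$ has spectral norm greater than $3\sqrt{n_0}$ with probability at most $e^{-n_0/2}$.

Put $\alpha:=\delta/26$ and $n_0:=\dim\mathcal M=Md(d+1)/2$. Let $G,G'$ be independent centered Gaussian vectors in $(\mathcal M,|\cdot|)$ with covariance $n_0^{-1}\mathrm{id}$. For a unit vector $x=(x_1,x_2)\in\mathbb R^{2d}$, the vector $[G\ G']x$ consists of $M$ independent blocks, each with covariance
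$$\frac{I+x_1x_1^\top+x_2x_2^\top}{M(d+1)}.$$
Its total covariance therefore has trace $1$ and norm at most $2/(Md)$.

Apply the first estimate with $r=\alpha/2$ on a $\frac14$-net of the unit sphere with at most $9^{2d}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So, with probability at least $1/2$, the pair $(G,G')$ belongs to
$$\mathcal T:=\big\{(T_1,T_2)\in\mathcal M^2\ \big|\ \|[T_1\ T_2]^\top[T_1\ T_2]-I\|_2\le\alpha\big\}.$$
By the second estimate, its distance from $\mathcal T$ exceeds $\alpha$ with probability at most $e^{-\alpha^2n_0/2}\le e^{-\alpha^2Md^2/4}$.

Let $C(\varphi):=\sum_i\varphi_iG^{(i)}$, where the $G^{(i)}$ are independent copies of $G$. For an orthonormal pair $(\varphi,\psi)$, the pair $(C(\varphi),C(\psi))$ is distributed as $(G,G')$. The set of orthonormal pairs contains an $\alpha$-net with at most $(4/\alpha)^{2d^2}$ elements. For large $c_0$, a union bound and the third estimate give a realization of $C$ that has operator norm at most $3$ and maps the whole net to within $\alpha$ of $\mathcal T$. Fix this realization. It maps every orthonormal pair to within $4\alpha$ of $\mathcal T$.

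For each unit $\psi$, choose a unit $\varphi'\perp\psi$ and a pair $(T_1',T_2')\in\mathcal T$ within $4\alpha$ of $(C(\varphi'),C(\psi))$. Put $\Theta(\psi):=T_2'/\sqrt{1+\alpha}$, and extend $\Theta$ by positive homogeneity. For unit $\psi$ we then have $\|\Theta(\psi)\|_2\le1$ and $|C(\psi)-\Theta(\psi)|\le5\alpha$. This proves the first two assertions.

Now let $(\varphi,\psi)$ be any orthonormal pair, and take $(T_1,T_2)\in\mathcal T$ within $4\alpha$ of its image. Then $|\Theta(\psi)-T_2|\le9\alpha$, and
$$|C(\varphi)^\top\Theta(\psi)|\le|C(\varphi)-T_1|+\|T_1\|_2\,|\Theta(\psi)-T_2|+|T_1^\top T_2|\le(4+9\sqrt2+1)\alpha\le18\alpha .$$
The same computation with $T_2$ in place of $T_1$ gives $|C(\psi)^\top\Theta(\psi)-I|\le18\alpha$. Splitting a general $\varphi$ into components parallel and orthogonal to $\psi$ proves the last assertion, since $18\sqrt2\,\alpha\le\delta$. $\square$

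From now on $0<\eta\le\eta_0$, where $\eta_0\le1/2$ is a sufficiently small absolute constant, and $\theta:=\eta^2$. The letter $\kappa$ denotes a factor of size $\exp(O(\log^2(1/\eta)))$ that does not depend on $s$ or $t$. Its value may change between occurrences.

**Proposition 3.3.** *Suppose that $\|q\|\le1-\eta$ on $\mathcal W$. For some $d$, there are matrix functions $F_1,F_2$ of equal size with $d$ columns, and a $d\times d$ matrix function $E$, all of width at most $\kappa\sqrt t$, such that*
$$\langle F_1,F_2\rangle=1+\langle E,I\rangle,\qquad 2\theta^2-|LF_1-F_2|^2\in\Sigma(\kappa t^{3/2}),\qquad\theta^2-|E|^2\in\Sigma(\kappa t^{3/2}).$$

*Proof.* Put
$$\delta:=\eta^7,\quad J:=\lceil2\log_2(1/\eta)\rceil,\quad M:=\lceil c_0\delta^{-3}\rceil,\quad d_j:=M^j(\lceil\sqrt t\,\rceil+1),\quad d:=d_J .$$
Any factor $M^{O(J)}$ can be absorbed in $\kappa$. In particular $d\le\kappa\sqrt t$.

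*Step 1: repeated squaring.* We define vectors $\varphi_j(\omega),\psi_j(v)\in\mathbb R^{d_j^2}$ and write $\mu_j:=\varphi_j^\top\psi_j$. Let $\varphi_0,\psi_0$ be $q,v$ padded with zeros, so that $L=1-\mu_0$.

For $j<J$, apply Lemma 3.2 with $d_j$. Let $S:=\Theta(\varphi_j)$ and $T:=\Theta(\psi_j)$, with blocks $S_a$ and $T_a$, and define
$$\varphi_{j+1}:=\frac{\operatorname{vec}(SS^\top)}{\sqrt{d_j}},\qquad\psi_{j+1}:=\frac{\operatorname{vec}(TT^\top)}{\sqrt{d_j}},\qquad\Lambda_jZ:=\sum_{a=1}^M(S_a\otimes I_{d/d_j})\,Z\,(T_a\otimes I_{d/d_j}).$$
Then $\|\varphi_{j+1}\|=|S^\top S|\le\|\varphi_j\|^2$, and likewise for $\psi_j$. So all these vectors have norm at most $1$, and
$$\|\varphi_J\|\le(1-\eta)^{2^J}\le e^{-1/\eta}\le\delta.$$
Because the blocks are symmetric, $\Lambda_j$ is self-adjoint and belongs to $\mathcal O(M,1)$. Also $\Lambda_jI=(S^\top T)\otimes I$, which gives
$$\mu_{j+1}=|\Lambda_jI|^2. \tag{3.2}$$

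*Step 2: elementary errors.* Consider the $d\times d$ matrices
$$N_j:=\Lambda_jI-\mu_jI,\qquad N_j':=\mu_j\Lambda_jI-\mu_{j+1}I\quad(0\le j<J),\qquad N_J:=-\mu_JI .$$
Each $\mu_j$ has width at most $d^2$, and $\Lambda_jI$ has width at most $Md$. Hence all these matrices have width at most $2Md^3$. We claim that each of them, say $N$, satisfies
$$4\delta^2-|N|^2\in\Sigma(\kappa t^{3/2}). \tag{3.3}$$

For $N_j$ with $j<J$, let
$$y:=\big(\varphi_j,\ (S-C(\varphi_j))/\delta\big)\in\mathbb R^{d_j^2}\times\mathcal M.$$
This vector depends only on $\omega$, and $\|y\|^2\le2$ when $\mathcal M$ carries the norm $|\cdot|$. The linear map
$$H(\varphi,W):=C(\varphi)^\top T-(\varphi^\top\psi_j)I+\delta W^\top T$$
depends only on $v$ and has norm at most $\sqrt2\,\delta$ by (3.1). Since $Hy=S^\top T-\mu_jI$, in orthonormal coordinates we obtain
$$4\delta^2-|N_j|^2=2\delta^2(2-\|y\|^2)+y^\top(2\delta^2I-H^\top H)y\in\Sigma\big(1+(M+1)d^2\big).$$

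For $N_j'$, expanding the squares and using (3.2) gives $|N_j'|^2=\mu_{j+1}|N_j|^2$. Thus
$$4\delta^2-|N_j'|^2=|\Lambda_jI|^2\,(4\delta^2-|N_j|^2)+4\delta^2\,(|I|^2-|\Lambda_jI|^2).$$
By the preceding case and Lemma 3.1, this lies in $\Sigma(cM^2d^3)$.

Finally,
$$4\delta^2-|N_J|^2=(4\delta^2-\|\varphi_J\|^2)+\varphi_J^\top(I-\psi_J\psi_J^\top)\varphi_J\in\Sigma(1+d^2).$$
This proves (3.3).

*Step 3: inversion.* The scalar identity
$$\frac1{1-\mu}=\frac12+\frac{(1+\mu)^2}{2(1-\mu^2)}$$
suggests the definitions
$$\Pi_j:=\tfrac12(\mathrm{id}+\Lambda_j),\qquad\mathcal X_J:=\mathrm{id},\qquad\mathcal X_j:=\tfrac12\,\mathrm{id}+2\,\Pi_j\mathcal X_{j+1}\Pi_j. \tag{3.4}$$
We have $\Pi_j\in\mathcal O(M+1,1)$. By induction, $\mathcal X_j$ is self-adjoint and belongs to $\mathcal O((M+2)^{2(J-j)},3^{J-j})$.

Let $R_j:=(1-\mu_j)\mathcal X_jI-I$, so that $R_J=N_J$. The definitions of the errors give
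$$2(1-\mu_j)\Pi_jI=(1-\mu_{j+1})I+N_j-N_j',\qquad 2\Pi_jI=(1+\mu_j)I+N_j .$$
Scalar functions commute with all our operators. Hence
$$
\begin{aligned}
R_j&=\tfrac12(1-\mu_j)I+\Pi_j\big(I+R_{j+1}+\mathcal X_{j+1}(N_j-N_j')\big)-I\\
&=\tfrac12N_j+\Pi_jR_{j+1}+\Pi_j\mathcal X_{j+1}(N_j-N_j').
\end{aligned}\tag{3.5}
$$
Define
$$E:=\mathcal X_0(\mathrm{id}-\Lambda_0)I-I=R_0-\mathcal X_0N_0 .$$
The first expression shows that $E$ has width at most $\kappa\sqrt t$.

Put $\nu:=3J+2$ and $\lambda:=3^J$. Unrolling (3.5) writes each of $R_0$ and $E$ as a sum $Z_1+\dots+Z_\nu$, allowing zero terms. Each $Z_i$ is the image of an elementary error under an operator in $\mathcal O((M+2)^{3J},\lambda)$. By Lemma 3.1 and (3.3), $Z_i$ has width at most $\kappa t^{3/2}$, and $4\lambda^2\delta^2-|Z_i|^2\in\Sigma(\kappa t^{3/2})$. Therefore
$$(2\nu\lambda\delta)^2-\Big|\sum_iZ_i\Big|^2=\nu\sum_i(4\lambda^2\delta^2-|Z_i|^2)+\sum_{i<l}|Z_i-Z_l|^2\in\Sigma(\kappa t^{3/2}).$$
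Since $\lambda\le3\eta^{-4}$, we have $2\nu\lambda\delta\le6\nu\eta^3\le\theta$ for small $\eta_0$. Consequently
$$\theta^2-|R_0|^2\in\Sigma(\kappa t^{3/2}),\qquad\theta^2-|E|^2\in\Sigma(\kappa t^{3/2}). \tag{3.6}$$

*Step 4: square roots.* Now write $S_a,T_a$ for the $d\times d$ factors of $\Lambda_0$. Let $\mathcal G_\pm Z$ be $1/\sqrt2$ times the vertical stack of
$$S_aZ\pm ZT_a\quad(a=1,\dots,M),\qquad\Big(I-\sum_aS_a^2\Big)^{1/2}Z,\qquad Z\Big(I-\sum_aT_a^2\Big)^{1/2}.$$
These linear maps multiply width by at most $2M+2$. Expanding the inner product gives
$$\langle\mathcal G_\pm Z,\mathcal G_\pm Z'\rangle=\langle Z,(\mathrm{id}\pm\Lambda_0)Z'\rangle .$$

Set $F_1:=\mathcal G_-\mathcal X_0I$ and $F_2:=\mathcal G_-I$. Both have width at most $\kappa\sqrt t$. Since $\mathcal X_0$ is self-adjoint,
$$\langle F_1,F_2\rangle=\langle I,\mathcal X_0(\mathrm{id}-\Lambda_0)I\rangle=1+\langle E,I\rangle.$$
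Moreover $LF_1-F_2=\mathcal G_-R_0$, so
$$2\theta^2-|LF_1-F_2|^2=2(\theta^2-|R_0|^2)+|\mathcal G_+R_0|^2 .$$
As $R_0$ has width at most $\kappa t^{3/2}$, (3.6) completes the proof. $\square$

### 3.3 The approximating cone

For $y\in\mathbb R^s$, let $\operatorname{mat}(y)$ be the $\lceil\sqrt{st}\,\rceil\times\lceil\sqrt{s/t}\,\rceil$ matrix that holds the entries of $y$, padded with zeros. The matrix $\operatorname{mat}(u)$ does not depend on $\omega$, so its width is at most its number of rows, which is at most $2\sqrt{st}$. Also
$$\operatorname{mat}(z)=\operatorname{mat}(p)+\sum_{i=1}^t\operatorname{mat}(D^\top e_i)\,(v_iI)$$
has width at most $(t+1)\lceil\sqrt{s/t}\,\rceil\le4\sqrt{st}$.

**Lemma 3.4.** *If $a(\omega)\ge g(\omega)$ on $\mathcal W$, then $a-\ell_\omega\in\Sigma(8\sqrt{st})$.*

*Proof.* On $\mathbb S$ we have $a-\ell_\omega=Q$, with $Q$ as in (2.1). Completing the square in $u$ gives
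$$Q=\alpha\,\|\operatorname{mat}(u)-\operatorname{mat}(z)/(2\alpha)\|_F^2+r(v),$$
where $r(v)=\min_{u\in\mathbb R^s}Q(u,v)$ is a nonnegative quadratic on $\mathbb R^t$. If $\alpha=0$, then $Q$ does not depend on $u$ and we omit the first term. The two terms lie in $\Sigma(6\sqrt{st})$ and $\Sigma(t+1)$. $\square$

**Proposition 3.5.** *On $\mathcal W=\{\omega\mid h(\omega)\le1-\eta\}$ we have $1+\eta-\ell_\omega\in\Sigma(\kappa\,t\sqrt s)$.*

*Proof.* Write $f:=1-\ell_\omega=L-z^\top u$. For $\|v\|\le1$ we have $\|z\|\le L$. The S-lemma [17] states that a quadratic which is nonnegative on the unit ball becomes nonnegative everywhere after subtracting a suitable nonnegative multiple of $1-\|v\|^2$. Hence, as a function on $\mathcal W\times\mathbb S$,
$$L^2-\|z\|^2\in\Sigma(t+1).$$

By (2.3), Proposition 3.3 applies. Put $\chi:=\langle E,I\rangle$. Since $\|u\|=1$,
$$2(1+\chi)f+|LF_1-F_2|^2=\frac1d\big\|F_1\otimes\operatorname{mat}(z)-F_2\otimes\operatorname{mat}(u)\big\|_F^2+|F_1|^2(L^2-\|z\|^2).$$
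Indeed, both sides equal $L^2|F_1|^2+|F_2|^2-2(1+\chi)z^\top u$. The terms on the right lie in $\Sigma(\kappa\sqrt t\sqrt{st})$ and $\Sigma(\kappa t^{3/2})$. Adding $2\theta^2-|LF_1-F_2|^2$ and using $t\le s$, we obtain
$$2(1+\chi)f+2\theta^2\in\Sigma(\kappa\,t\sqrt s). \tag{3.7}$$

It remains to cancel $2\chi f$. By (2.3), $g(\pm\omega)\le3$. Lemma 3.4, applied to $\omega$ and to $-\omega$, shows that $4+f=5-\ell_\omega$ and $4-f=3-\ell_{-\omega}$ lie in $\Sigma(8\sqrt{st})$. Therefore
$$16\theta^2-4\theta\chi f=|E+\theta I|^2(4-f)+|E-\theta I|^2(4+f)+8(\theta^2-|E|^2)\in\Sigma(\kappa\,t\sqrt s).$$
Dividing by $2\theta$ and adding (3.7) gives $2(f+\theta^2+4\theta)\in\Sigma(\kappa\,t\sqrt s)$. Finally, $\theta^2+4\theta\le\eta$. $\square$

**Theorem 3.6.** *Let $s\ge t\ge1$ and $0<\varepsilon\le1/2$. There exist an integer*
$$k\le\exp\big(c\log^2(1/\varepsilon)\big)\,t\sqrt s,$$
*a linear subspace $\mathcal L\subseteq\mathcal S^k$, and a linear map $\pi$ from $\mathcal L$ to the space of pairs $(a,\omega)$, such that $\mathcal C:=\pi(\mathcal L\cap\mathcal S^k_+)$ satisfies*
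$$a\ge h(\omega)+\min\{\varepsilon\sigma_1(D),\Delta(D)\}\ \Longrightarrow\ (a,\omega)\in\mathcal C\ \Longrightarrow\ a\ge h(\omega). \tag{3.8}$$

*Proof.* Take $\eta:=\min\{\eta_0,\varepsilon^2/6\}$. Let $B_1(u,v)$ be the factor given by Proposition 3.5. Let $B_2(u,v)$ be the factor given by Lemma 3.4 for $a=g$, with $\mathcal W$ the whole data space. Then $B:=\operatorname{diag}(B_1,B_2,1)$ has an order $k$ of the required size.

Let $\mathcal L$ consist of the matrices $Y\in\mathcal S^k$ for which some $(a,\omega)$ satisfies
$$\operatorname{tr}(YB(u,v))=a-\ell_\omega(u,v)\qquad\text{for all }(u,v)\in\mathbb S .$$
The functions $1,u_i,v_j,u_iv_j$ are linearly independent on $\mathbb S$. So $\pi(Y):=(a,\omega)$ is well defined and linear on the subspace $\mathcal L$. If $Y\succeq0$, then $a-\ell_\omega\ge0$ on $\mathbb S$. This proves the second implication.

By construction, $\mathcal C$ is a cone that contains $(a,\omega)$ whenever $a\ge g(\omega)$. This covers $\omega=0$. For $\omega\ne0$, rescale $\omega$ so that $h(\omega)=1-\eta$. Proposition 3.5 then shows that $(a,\omega)\in\mathcal C$ whenever $a\ge\frac{1+\eta}{1-\eta}h(\omega)$, and in particular whenever $a\ge(1+4\eta)h(\omega)$.

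Thus membership holds as soon as $a-h\ge\min\{g-h,\,4\eta h\}$. By Theorem 2.2(a), this minimum is at most $\Delta(D)$. It is also at most
$$\min\Big\{\frac{3\sigma_1^2}{2h},\ 4\eta h\Big\}\le\sqrt{6\eta}\,\sigma_1\le\varepsilon\sigma_1.\qquad\square$$

The objects $\mathcal L$ and $\pi$ depend only on $s$, $t$ and $\varepsilon$. When $s<t$, we apply the theorem with $u$ and $v$ exchanged.

Any cone satisfying (3.8) has dimension $(s+1)(t+1)$. So every representation of this form has $k(k+1)/2\ge(s+1)(t+1)$, and the exponent of $s$ in Theorem 3.6 cannot be lowered.

## 4 SDP formulations for robust linear programming problems

We return to RC (1.1). As in [14], the constraint $x\in\Omega$ is carried along unchanged. The problems below are SDPs whenever $\Omega$ is semidefinite representable.

**Assumption 1.** *For $i=0,\dots,K$, with $s_i,t_i\ge1$,*
$$\mathcal U_i=\Big\{(A^{i0},b^{i0})+\sum_{j=1}^{s_i}u_j(A^{ij},b^{ij})\ \Big|\ \|u\|\le1\Big\},\qquad\mathcal V_i=\Big\{\gamma^{i0}+\sum_{j=1}^{t_i}v_j\gamma^{ij}\ \Big|\ \|v\|\le1\Big\}.$$

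We call $(A^{i0},b^{i0})$ and $\gamma^{i0}$ the *centers*, and the remaining data the *generators*. Let $\Gamma_i$ and $\Phi_i(x)$ be the matrices with columns $\gamma^{ij}$ and $A^{ij}x+b^{ij}$ $(j\ge1)$, respectively. Define the affine functions
$$
\begin{gathered}
r_i(x):=(\gamma^{i0})^\top(A^{i0}x+b^{i0}),\qquad D_i(x):=\Gamma_i^\top\Phi_i(x),\\
\omega_i(x):=\big(\Phi_i(x)^\top\gamma^{i0},\ \Gamma_i^\top(A^{i0}x+b^{i0}),\ D_i(x)\big).
\end{gathered}
$$
Then $r_i$ is the nominal value of row $i$, and $f_i(x)=r_i(x)+h(\omega_i(x))$. By (2.3),
$$\sigma_1(D_i(x))\le f_i(x)-r_i(x). \tag{4.1}$$
The SDP of [14] replaces $f_i$ by $g_i(x):=r_i(x)+g(\omega_i(x))$.

**Assumption 2.** *$\sigma_1(D_i(x))=\sigma_2(D_i(x))$ for all $x\in\Omega$ and $i=0,\dots,K$.*

This is a condition on the generators only. It holds in the spherical setting of [14, Assumption 3], where $t_i\ge2$ and $D_i(x)D_i(x)^\top$ is a multiple of the identity. It also holds for many non-spherical sets, for instance whenever $\Gamma_i$ and $\Phi_i(x)$ are real forms of complex matrices. Its sufficiency for exactness can also be derived from the kernel condition of [3]. The next theorem adds necessity and a sharp error bound.

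**Theorem 4.1.** *Suppose that Assumption 1 holds. Then, for all $x$ and $i$,*
$$0\le g_i(x)-f_i(x)\le\Delta(D_i(x))\le\tfrac12\big(f_i(x)-r_i(x)\big).$$
*For any generators and any $x$, there are centers for which $g_i(x)-f_i(x)=\Delta(D_i(x))$. Consequently, $g_i=f_i$ on $\Omega$ for every $i$ and every choice of centers if and only if Assumption 2 holds.*

*Proof.* The inequalities follow from Theorem 2.2(a) and (4.1). For attainment we may assume $D:=D_i(x)\ne0$. With $e,e',w$ as in Theorem 2.2(b), choose
$$\gamma^{i0}:=\frac w{\sigma_1}\Gamma_ie',\qquad A^{i0}:=0,\qquad b^{i0}:=-\frac w{\sigma_1}\Phi_i(x)e .$$
Then $\omega_i(x)=(we,-we',D)$, and Theorem 2.2(b) applies. $\square$

We now use the cone of Section 3. Let $(k_i,\mathcal L_i,\pi_i)$ be given by Theorem 3.6 for $(s_i,t_i,\varepsilon)$, and consider
$$
\begin{array}{ll}
\underset{x,\lambda_0,Y}{\text{minimize}}&\lambda_0\\
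\text{subject to}&\pi_0(Y_0)=(\lambda_0-r_0(x),\ \omega_0(x)),\\
&\pi_i(Y_i)=(-r_i(x),\ \omega_i(x))\quad(i=1,\dots,K),\\
&Y_i\in\mathcal L_i\cap\mathcal S_+^{k_i}\quad(i=0,\dots,K),\qquad x\in\Omega .
\end{array}\tag{4.2}
$$

**Theorem 4.2.** *Suppose that Assumption 1 holds and $0<\varepsilon\le1/2$. The orders in SDP (4.2) satisfy*
$$k_i\le\exp\big(c\log^2(1/\varepsilon)\big)\sqrt{s_it_i\min\{s_i,t_i\}}.$$
*Define*
$$\operatorname{err}_i(x):=\min\{\varepsilon\sigma_1(D_i(x)),\ \Delta(D_i(x))\},$$
*which is at most $\varepsilon(f_i(x)-r_i(x))$. Then the following statements hold.*

(a) *If $(x,\lambda_0,Y)$ is feasible in (4.2), then $x$ is feasible in RC (1.1) and $f_0(x)\le\lambda_0$.*

(b) *If $x\in\Omega$, $f_0(x)+\operatorname{err}_0(x)\le\lambda_0$, and $f_i(x)+\operatorname{err}_i(x)\le0$ for $i=1,\dots,K$, then $(x,\lambda_0,Y)$ is feasible in (4.2) for some $Y$.*

(c) *If Assumption 2 also holds, then $x^*$ solves RC (1.1) if and only if it is the $x$-component of an optimal solution of (4.2).*

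*Proof.* The bound on $\operatorname{err}_i$ follows from (4.1). Statements (a) and (b) are the two implications of (3.8), applied to each row. Under Assumption 2, every $\operatorname{err}_i$ vanishes on $\Omega$. The feasible set of (4.2) then projects exactly onto the pairs $(x,\lambda_0)$ with $x$ feasible in (1.1) and $f_0(x)\le\lambda_0$. This gives (c). $\square$

If $t_i^2\le s_i$, then $k_i=O(s_i)$ for fixed $\varepsilon$. This is the case, for example, when $\mathcal U_i$ is full-dimensional and $t_i\le m_i\le n+1$, where $m_i$ is the number of rows of $A^{i0}$. In this range, arbitrary ellipsoids can be treated to any fixed accuracy at the order that [14] uses for spheres, up to a factor depending only on the accuracy.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $x^*$ solve RC (1.1). Suppose that $\bar x\in\Omega$ satisfies $f_i(\bar x)\le-\zeta<0$ for $i=1,\dots,K$. Let $\bar\sigma$ bound $\sigma_1(D_i(x^*))$ and $\sigma_1(D_i(\bar x))$ for $i=0,\dots,K$. If $\varepsilon\bar\sigma\le\zeta$, then the optimal values satisfy*
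$$0\le\operatorname{val}(4.2)-\operatorname{val}(1.1)\le\varepsilon\bar\sigma\Big(1+\frac{f_0(\bar x)-f_0(x^*)}\zeta\Big).$$

*Proof.* The lower bound is Theorem 4.2(a). Put $\tau:=\varepsilon\bar\sigma/\zeta$ and $x:=(1-\tau)x^*+\tau\bar x$. By convexity, $\sigma_1(D_i(x))\le\bar\sigma$ for all $i$, and $f_i(x)\le-\varepsilon\bar\sigma$ for $i\ge1$. Apply Theorem 4.2(b) with $\lambda_0=(1-\tau)f_0(x^*)+\tau f_0(\bar x)+\varepsilon\bar\sigma$. $\square$

## 5 Robust second-order cone constraints with one ellipsoid

Consider the robust constraint
$$\|\hat Ax+\hat b\|\le\hat c^\top x+\hat d\qquad\text{for all }(\hat A,\hat b,\hat c,\hat d)\in\mathcal U, \tag{5.1}$$
where $\hat A\in\mathbb R^{m\times n}$.

**Assumption 3.** *The uncertainty set is*
$$\mathcal U=\Big\{(A^0,b^0,c^0,d^0)+\sum_{j=1}^su_j(A^j,b^j,c^j,d^j)\ \Big|\ \|u\|\le1\Big\}.$$

Let $\Psi(x)$ have columns $A^jx+b^j$, and let $\psi(x)$ have entries $(c^j)^\top x+d^j$, for $j=1,\dots,s$.

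**Theorem 5.1.** *Suppose that Assumption 3 holds and $0<\varepsilon\le1/2$. There is a system of linear equations in $x$ and one positive semidefinite matrix, of order at most*
$$\exp\big(c\log^2(1/\varepsilon)\big)\sqrt{sm\min\{s,m\}},$$
*with the following properties. Every solution $x$ satisfies (5.1). Conversely, $x$ extends to a solution whenever*
$$\|\hat Ax+\hat b\|+\min\{\varepsilon\|\Psi(x)\|_2,\ \Delta(\Psi(x))\}\le\hat c^\top x+\hat d\qquad\text{for all }(\hat A,\hat b,\hat c,\hat d)\in\mathcal U .$$

*Proof.* Put $a(x):=(c^0)^\top x+d^0$ and $\omega(x):=(-\psi(x),\ A^0x+b^0,\ \Psi(x))$. Writing the norm as a maximum over $\|v\|\le1$ gives
$$\max_{\mathcal U}\big(\|\hat Ax+\hat b\|-\hat c^\top x-\hat d\big)=h(\omega(x))-a(x).$$
Impose $(a(x),\omega(x))\in\mathcal C$ and apply Theorem 3.6 with $t=m$. $\square$

The following table compares the formulations of one row for $s\ge t\ge2$, with $C_\varepsilon:=\exp(c\log^2(1/\varepsilon))$.

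| Formulation | Order | Auxiliary variables | Error bound |
|---|---|---|---|
| Lagrangian [14] | $s+t+1$ | $2$ | $\Delta(D)$, sharp by Theorem 2.2 |
| Hildebrand [11] | $st$ | $st(s-1)(t-1)/4$ | $0$ |
| Theorem 3.6 | $\le C_\varepsilon\,t\sqrt s$ | $\le C_\varepsilon^2\,t^2s$ | $\min\{\varepsilon\sigma_1(D),\Delta(D)\}$ |

Relative to Hildebrand's formulation, ours has the following features.

**Advantage**

- For fixed $\varepsilon$, the order is smaller by a factor of order $\sqrt s$, and the number of auxiliary variables is smaller by a factor of order $s$.

**Disadvantages**

- Exactness is guaranteed only when $\sigma_1=\sigma_2$.
- The factor $C_\varepsilon$ is large and Lemma 3.2 is probabilistic. The gain is asymptotic, and we claim no computational advantage at moderate dimensions.

## 6 Concluding remarks

We determined the worst-case error of the Lagrangian SDP for bilinear ellipsoidal uncertainty, and with it the shapes for which that SDP evaluates every row exactly at all centers. We also showed that, for arbitrary ellipsoids and any fixed accuracy, a safe SDP of order $O(t\sqrt s)$ per row exists and remains exact for those shapes.

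Three questions remain open.

1. At fixed accuracy, the smallest possible order lies between constant multiples of $\sqrt{st}$ and $t\sqrt s$. We do not know its true dependence on $t$.
2. We do not know whether $C_\varepsilon$ can be made polynomial in $1/\varepsilon$.
3. A practical implementation would need an explicit version of Lemma 3.2 with small constants.
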